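# Distributed Truncated Predictive Control without Local Stabilizability: An Order-Tight Horizon Limit and a Free-Boundary Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed truncated predictive control (DTPC), each node plans $k$ steps ahead on its $\kappa$-hop neighborhood, with all outside states set to zero. The known guarantees assume that every truncated subsystem is stabilizable, and they improve with $k$. We ask what happens when only the whole network is stabilizable, with margin $\nu$. We consider linear networks of polynomial growth with bounded system matrices, well-conditioned separable convex costs, and exact forecasts.

For $\varepsilon\le\nu$, DTPC is input-to-state stable and within a factor $1+\varepsilon$ of the offline optimum whenever $\nu^{-1}\log(1/\varepsilon)\lesssim k\lesssim\nu\kappa$. The upper limit on $k$ is tight up to a constant. DTPC destabilizes an open-loop stable, controllable ring for every radius $\kappa\gtrsim\nu^{-2}$ below the diameter and every $k\gtrsim\nu\kappa$.

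For small $\nu$, $\varepsilon\le\nu^2$ and a fixed isotropic quadratic terminal cost, the worst-case radius that DTPC needs with its best horizon is $\Theta(\nu^{-2}\log(1/\varepsilon))$. Leaving the outside states free removes the limit on $k$ and lowers this radius to $\Theta(\nu^{-1}\log(1/\varepsilon))$, which is order-optimal among algorithms with the same information.

## I. INTRODUCTION

Predictive control of a large network is limited both by how far ahead an agent can forecast and by how much of the network it can observe. Perturbation analysis suggests that neither limit is severe. The influence of distant times on the optimal action decays exponentially, which yields regret bounds for predictive control [2], [3]. The influence of distant nodes also decays exponentially, which yields near-optimal distributed controllers [4], [5].

Xu, Kar and Qu [1] combine these two effects in the DTPC algorithm. Each agent cuts its $\kappa$-hop neighborhood out of the network, solves a $k$-step problem on that piece, and applies its own first input. They prove input-to-state stability (ISS) and a regret bound that decays exponentially in $k$ and $\kappa$. Their conditions on the two parameters are separate lower bounds, so a longer horizon is always safe.

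That analysis assumes that every piece cut out in this way is stabilizable, with uniform constants [1, Assumption 1.3]. The authors expect large neighborhoods to inherit this property from the network. However, a cut can separate a state from the couplings that stabilize it. The agent then plans against an unstable mode that the plant does not have. This mode is $\kappa$ hops away, but it has $k$ steps in which to grow. We therefore ask: *if only the whole network is stabilizable, how far ahead can a truncated controller safely look, and how much communication does this restriction cost?*

**Contribution**: We answer both questions up to constant factors, for exact forecasts and well-conditioned separable costs on graphs of polynomial growth. Let $\nu$ be the stabilizability margin of the whole network.

First, local stabilizability can be dropped if the horizon is long enough for the plant and at most a small multiple of $\nu\kappa$ (Theorem 1 and Corollary 1). The guarantees do not depend on the number of nodes.

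Second, this cap is necessary in the worst case. We give a translation-invariant, open-loop stable ring on which DTPC is unstable for all horizons above a large multiple of $\nu\kappa$, once $\kappa\gtrsim\nu^{-2}$ (Theorem 2). This happens even when each agent sees all nodes but one.

Third, the cap forces the worst-case radius of DTPC to scale as $\nu^{-2}$, up to a logarithmic accuracy factor. A small change to the local problem achieves $\nu^{-1}$, which is optimal (Theorem 3).

We also show that the expectation in [1] is correct when $\|A\|\le1$ (Lemma 1).

**Notation**: Norms are Euclidean or induced. Brackets index nodes, as in $x[i]$ and $A[i,j]$. We write $\sigma_{\min}(J):=\min_{\|\lambda\|=1}\|J^\top\lambda\|$. Thus $\sigma_{\min}(J)\ge s>0$ exactly when every equation $Jz=\zeta$ has a solution with $\|z\|\le\|\zeta\|/s$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $\mu,L$ below, and on the growth exponent $D$ when it is present.

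## II. PROBLEM SETUP AND PRELIMINARIES

### A. Problem Setting

Let $\mathcal G$ be a connected graph with $N$ nodes, distance $d_{\mathcal G}$, and neighborhoods $\mathcal N^\kappa[i]=\{j:d_{\mathcal G}(i,j)\le\kappa\}$. The dynamics are
$$x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$
where $A[i,j]$ and $B[i,j]$ vanish if $d_{\mathcal G}(i,j)>1$. An algorithm incurs
$$\mathrm{cost}(ALG)=\sum_{t=0}^Tf_t(x_t)+\sum_{t=0}^{T-1}c_{t+1}(u_t),\tag{2}$$
with $f_t(x)=\sum_if_t[i](x[i])$ and likewise for $c_t$. The offline minimizer is $OPT$. We set $w_t=0$ for $t\ge T$.

A plan of length $\ell$ is a vector $z=(y_{\tau+1},v_\tau)_{\tau=0}^{\ell-1}$ of predicted states and inputs. We call $\tau$ the *stage*. The constraint Jacobian is
$$(J_\ell z)_\tau=y_{\tau+1}-Ay_\tau-Bv_\tau,\tag{3}$$
with the term $Ay_0$ omitted.

**Definition 1.** The pair $(A,B)$ has *margin* $\nu$ if $\sigma_{\min}(J_\ell)\ge\nu$ for all $\ell\ge1$.

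Equivalently, starting from rest, every known disturbance sequence can be handled by a trajectory whose norm is at most $1/\nu$ times that of the disturbance.

In [1], a pair is called $(L',\gamma')$-stabilizable if some $K$ satisfies $\|K\|\le L'$ and $\|(A-BK)^t\|\le L'\gamma'^t$ for all $t$, where $\gamma'<1$. Taking $v_\tau=-Ky_\tau$ shows that such a pair has margin $(1-\gamma')/(L'(1+L'))$.

## III. BACKGROUND

### A. Distributed Truncated Predictive Control

At time $t$, let $\ell=\min(k,T-t)$ and
$$\varphi(z)=\sum_{\tau=1}^{\ell-1}f_{t+\tau}(y_\tau)+\sum_{\tau=0}^{\ell-1}c_{t+\tau+1}(v_\tau)+F(y_\ell).$$
The terminal cost $F$ is replaced by $f_T$ when $t+\ell=T$. Centralized predictive control solves
$$\min_z\varphi(z)\quad\text{s.t.}\quad J_\ell z=\zeta:=(Ax_t+w_t,\,w_{t+1},\dots,w_{t+\ell-1}).\tag{4}$$

Let $P$ be the coordinate projection onto the states of $\mathcal N^\kappa[i]$. In DTPC [1, Algorithm 2], agent $i$ minimizes $\varphi$ subject to
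$$y_{\tau+1}=P(Ay_\tau+Bv_\tau+w_{t+\tau}),\qquad y_0=Px_t,\tag{5}$$
and applies $u_t[i]=v_0[i]$.

We call an algorithm *$(k,\kappa)$-local* if each agent observes states only within distance $\kappa$, and at time $t$ knows only the disturbances within that distance up to time $t+k-1$. DTPC is of this kind.

### B. Prior Results

Theorem 1 of [1] gives ISS and regret $O((\delta^k+\delta^\kappa)T)$ for bounded disturbances. It requires uniformly stabilizable pairs $(PA,PB)$ and a radius at least of order $\log N$. The rate $\delta<1$ depends on the stabilizability constants of those pairs.

Shin et al. [5] and Zhou and Matias [6] obtain near-optimal distributed controllers for quadratic costs without local stabilizability. They truncate a gain or a response computed from the *global* model, so no agent optimizes over a cut plant. System-level designs with forecasts are surveyed in [7]. Lin et al. [8] do solve local problems, and prove size-independent competitive ratios and lower bounds. Their agents choose their positions directly, so stabilizability does not arise.

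Related warnings are known. LQR for a long finite string can behave differently from LQR for the infinite string [9]. A longer horizon need not help under model error [10], and it can fail to stabilize a receding-horizon game [11]. To our knowledge, no earlier work determines the safe horizon as a function of the truncation radius, or the resulting communication cost.

## IV. ALGORITHM DESIGN

Problem (5) treats the nodes at distance $\kappa+1$ asymmetrically. The agent may choose their inputs, but their states are pinned to zero. We let it choose their future states too.

**Free-boundary DTPC (fDTPC).** At each time $t$, each agent $i$ does the following.

1. Form $\varphi$, replacing the state costs of all nodes outside $\mathcal N^\kappa[i]$, including their terminal costs, by $\frac12\|\cdot\|^2$.
2. Minimize this function subject to
$$Py_{\tau+1}=P(Ay_\tau+Bv_\tau+w_{t+\tau}),\qquad y_0=Px_t.\tag{6}$$
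3. Apply $u_t[i]=v_0[i]$.

Variables beyond distance $\kappa+1$ appear in no constraint and vanish at the optimum. Hence fDTPC uses the same states, forecasts, costs and rows of $(A,B)$ as DTPC. Relaxing coupling constraints at a subdomain boundary is a familiar device in decomposition methods; see, for example, [12]. Here it is applied once per time step, with no iteration between agents.

Let $J^i_\ell$ be the Jacobian of agent $i$'s problem. For fDTPC, it consists of the rows of $J_\ell$ at the nodes of $\mathcal N^\kappa[i]$. For DTPC, the columns of the outside states are also deleted. Deleting rows cannot decrease $\sigma_{\min}$, but deleting columns can. For either algorithm, define the *local margin*
$$\nu_{\rm loc}:=\min\Big\{\nu,\ \min_{i}\min_{\ell\le k}\sigma_{\min}(J_\ell^i)\Big\}.\tag{7}$$

## V. MAIN RESULTS

### A. Stability and Near-Optimality

Fix $0<\mu\le1\le L$.

**Assumption 1.** $\|A\|,\|B\|\le L$, and $(A,B)$ has margin $\nu\in(0,1/2]$.

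**Assumption 2.** The terminal cost is a sum of node costs $F[i]$. All $f_t[i]$, $c_t[i]$ and $F[i]$ are twice continuously differentiable, $\mu$-strongly convex, $L$-smooth, nonnegative, and zero at the origin.

**Assumption 3.** Every node has at most $g(r)$ nodes at distance $r$, where $g$ is subexponential. We speak of *polynomial growth* when $g(r)=L(1+r)^D$.

Nothing is assumed about the truncated subsystems.

**Theorem 1.** *There are $c,C>0$, depending only on $\mu$ and $L$, with the following property. Under Assumptions 1–3, let $ALG$ be DTPC or fDTPC. Put $\eta=c\nu$, $\Pi=\sum_{r\ge0}g(r)e^{-\eta r}$, and*
$$\varepsilon_{k,\kappa}=C\big(\nu^{-9}e^{-\eta k}+\Pi\,\nu_{\rm loc}^{-9}e^{-\eta\kappa}\big).\tag{8}$$
*If $\varepsilon_{k,\kappa}\le1$, then*
$$\|x_t\|\le C\nu^{-1}e^{-\eta t/2}\|x_0\|+C\nu^{-2}\max_s\|w_s\|\qquad(0\le t\le T),\tag{9}$$
*and $\mathrm{cost}(ALG)\le(1+\varepsilon_{k,\kappa})\,\mathrm{cost}(OPT)$.*

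The decay rate $\eta$ is set by the whole network. The local margin enters only as a prefactor, so it affects the required radius only through its logarithm. The next lemma bounds it.

**Lemma 1.** *Under Assumption 1:*

- *(a) For fDTPC, $\nu_{\rm loc}=\nu$.*
- *(b) For DTPC, $\nu_{\rm loc}\ge\min\{\nu,(2L)^{-k}\}$.*
- *(c) For DTPC, if every $(PA,PB)$ is $(L',\gamma')$-stabilizable, then $\nu_{\rm loc}\ge\min\{\nu,(1-\gamma')/(L'(1+L'))\}$.*
- *(d) For DTPC, if $\|A\|\le1$, then $\nu_{\rm loc}\ge\nu^2/3$.*

Part (c) gives guarantees under the local assumption of [1], with no dependence on $N$. Part (d) shows that truncations of a nonexpansive plant keep a uniform margin. Parts (a) and (b) cover all plants.

**Corollary 1.** *Under Assumptions 1–3 with polynomial growth, let $0<\varepsilon\le\nu$. The ISS bound (9) and the bound $\mathrm{cost}(ALG)\le(1+\varepsilon)\,\mathrm{cost}(OPT)$ hold for DTPC if*
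$$C\nu^{-1}\log(1/\varepsilon)\le k\le c\,\nu\kappa.\tag{10}$$
*They hold for fDTPC if $\min(k,\kappa)\ge C\nu^{-1}\log(1/\varepsilon)$.*

### B. Long Horizons Can Destabilize

Fix $\sigma\in(0,1/4]$ and let $\gamma=1-\sigma$. On the ring $\mathbb Z_N$, give node $i$ four scalar states $(h_i,m_i,p_i,q_i)$ and two scalar inputs $(a_i,b_i)$, with
$$\begin{aligned}h_i^+&=\gamma(p_i-q_{i+1})+a_{i-1}-a_i+\sigma b_i,&\qquad m_{i+1}^+&=h_i/8,\\ p_i^+&=m_{i+1}+2(p_i+q_{i+1}),& q_{i+1}^+&=m_{i+1}-2(p_i+q_{i+1}).\end{aligned}\tag{11}$$
The input $a_i$ is a transfer between neighbors, and $b_i$ is a weak injection.

Put $s_i=p_i+q_{i+1}$ and $d_i=p_i-q_{i+1}$. Without inputs, the plant consists of independent *cells*
$$h_i\xrightarrow{\,1/8\,}m_{i+1}\xrightarrow{\,2\,}s_i\xrightarrow{\,4\,}d_i\xrightarrow{\,\gamma\,}h_i.$$
Thus $A^4=\gamma I$, and the plant is open-loop stable.

In the orthonormal coordinates $(h,m,s/\sqrt2,d/\sqrt2)$, the four gains are $1/8,\sqrt2,4,\gamma\sqrt2$. Hence $\|A\|=4$ and $\sum_t\|A^t\|\le(1+4+4\sqrt2+8)/\sigma$. Zero input therefore certifies the margin $\nu=\sigma/20$. Also $\|B\|\le3$, and the inputs $b_i$ alone give $\sigma_{\min}[B\ \,AB\ \,A^2B\ \,A^3B]\ge\sigma/8$.

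Cutting the edge $(i,i+1)$, however, leaves the uncontrollable mode $p_i^+=2p_i$, which drives $h_i$.

With time-invariant quadratic costs and $w=0$, DTPC is a fixed linear feedback for $t<T-k$. We call it *unstable* if its closed-loop matrix has spectral radius above one.

**Theorem 2.** *There are absolute constants $C_1,C_2$ such that the following holds. Consider (11) with $f_t=c_t=\frac12\|\cdot\|^2$ and $F=\frac\varrho2\|\cdot\|^2$, where $\varrho\ge1$. Let $\kappa\ge1$, $N\ge2\kappa+2$, and*
$$k\ge C_1\big(\sigma\kappa+\sqrt\kappa+\log(1/\sigma)\big).\tag{12}$$

- *(a) DTPC is unstable, with spectral radius at least $2^{k/32}$.*
- *(b) If $\varrho=1$, DTPC remains unstable when $B$ is replaced by $[B\ \ \vartheta I]$, for any $0<\vartheta\le e^{-C_2k}$.*

For $\kappa\ge\sigma^{-2}$, condition (12) holds whenever $k\ge60C_1\nu\kappa$. So the upper limit in (10) has the right order in both $\nu$ and $\kappa$.

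Part (b) shows that exact loss of stabilizability is not needed. Every truncation of that plant is fully actuated, and $\nu_{\rm loc}\ge\min(\nu,\vartheta)$. For $\kappa\ge\sigma^{-2}$, instability therefore occurs with $\log(1/\nu_{\rm loc})=O(\nu\kappa)$, which matches the second term of (8).

### C. The Price of the Zero Boundary

Fix $L\ge4$, $D\ge0$, and $F=\frac\varrho2\|\cdot\|^2$ with $1\le\varrho\le L$. Let $\mathcal I(\nu)$ be the class of all instances satisfying Assumptions 1–3 with polynomial growth. Let $\kappa_{ALG}(\nu,\varepsilon)$ be the least radius for which some horizon gives $\mathrm{cost}(ALG)\le(1+\varepsilon)\,\mathrm{cost}(OPT)$ throughout $\mathcal I(\nu)$.

**Theorem 3.** *There is $\nu_0>0$ such that the following holds for $\nu\le\nu_0$. All constants depend only on $\mu,L,D$.*

*(a) For $0<\varepsilon\le\nu^2$,*
$$\kappa_{DTPC}=\Theta\big(\nu^{-2}\log(1/\varepsilon)\big),\qquad\kappa_{fDTPC}=\Theta\big(\nu^{-1}\log(1/\varepsilon)\big).$$
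*Every $(k,\kappa)$-local algorithm with the same guarantee has $\kappa=\Omega(\nu^{-1}\log(1/\varepsilon))$.*

*(b) There is a single plant with quadratic costs in $\mathcal I(\nu)$ on which DTPC is unstable for every $1\le\kappa\le c\nu^{-2}$ and every $k\ge1$.*

By Corollary 1, fDTPC stabilizes the plant in (b) with radius $O(\nu^{-1}\log(1/\nu))$.

## VI. PROOF

The proof has four steps. Supporting proofs are in the Appendix.

**Step 1**: Bound the error of the applied input. As in [1], we insert the local solution into the centralized optimality conditions. We need only a bound on the size of the local solution, and no spatial decay for it.

**Step 2**: Convert this per-step error into ISS and cost bounds, following the general scheme of [2], [3].

**Step 3**: Prove Theorem 2. On the ring, the agent's dual variables obey a maximum principle, so the effect of the boundary mode cannot cancel.

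**Step 4**: Prove Theorem 3 by combining the horizon cap with lower bounds on the horizon.

### A. Proof of Step 1

The following estimate uses exponential conjugation, a method due to Combes and Thomas [13] that is used for optimal control in [14]. We need its linear dependence on the margin.

**Lemma 2.** *There are $c\in(0,1]$ and $C$ with the following property. Let $J$ be $J_\ell$ or $J^i_\ell$, with $\sigma_{\min}(J)\ge s$ for some $s\in(0,1]$. Let $\varphi$ be a sum of node costs as in Assumption 2. Fix a node $i$, and let $W$ multiply each variable and constraint at node $j$ and stage $\tau$ by $e^{\theta_1d_{\mathcal G}(i,j)+\theta_2\tau}$, where $|\theta_1|,|\theta_2|\le cs$. For any $(z,\lambda)$ and $(z',\lambda')$, set*
$$R_1=\nabla\varphi(z)-\nabla\varphi(z')-J^\top(\lambda-\lambda'),\qquad R_2=J(z-z').$$
*Then*
$$\|W(z-z')\|+s\|W(\lambda-\lambda')\|\le C\big(\|WR_1\|+s^{-1}\|WR_2\|\big).\tag{13}$$

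Since $\nabla\varphi(0)=0$, comparison with zero shows that the primal-dual solution of $\min\{\varphi(z):Jz=\zeta\}$ satisfies
$$\|Wz\|+s\|W\lambda\|\le Cs^{-1}\|W\zeta\|.\tag{14}$$

Set $\eta=c\nu$ and $\eta'=c\nu_{\rm loc}$, with $c$ from Lemma 2. Let $\hat u_t$ be the first input of the optimal continuation from $x_t$ to time $T$, and let $e_t=u_t-\hat u_t$.

**Lemma 3.** *For either algorithm, there are weights $\alpha_\tau\ge0$, independent of $t$, with $\sum_\tau\alpha_\tau\le1$ and*
$$\|e_t\|^2\le\varepsilon_0\Big(\|x_t\|^2+\sum_{\tau\ge0}\alpha_\tau\|w_{t+\tau}\|^2\Big),\tag{15}$$
*where $\varepsilon_0=C(\nu^{-5}e^{-\eta k}+\Pi\nu_{\rm loc}^{-5}e^{-\eta\kappa})$.*

*Proof.* Let $(z^c,\lambda^c)$ solve (4). We bound $u_t-v_0^c$ and $v_0^c-\hat u_t$ separately.

*Spatial error.* Let $(z^i,\lambda^i)$ be agent $i$'s solution, padded with zeros. Its right-hand side is
$$\zeta^i=(P(APx_t+w_t),Pw_{t+1},\dots,Pw_{t+\ell-1}).$$
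Write $|\cdot|$ for the norm in which stage $\tau$ is multiplied by $e^{-\eta'\tau}$. By (14),
$$|z^i|+\nu_{\rm loc}|\lambda^i|\le C\nu_{\rm loc}^{-1}|\zeta^i|.\tag{16}$$

Put $X_j^2=\|x_t[j]\|^2+|\zeta[j]|^2$. The vector $\zeta-\zeta^i$ vanishes at distance less than $\kappa$ from $i$ and equals $\zeta$ beyond distance $\kappa$. At distance $\kappa$, its only contribution is $PA(I-P)x_t$, which depends only on the states at distance $\kappa+1$. In particular,
$$|\zeta^i|^2\le C\sum_{j\in\mathcal N^{\kappa+1}[i]}X_j^2.$$

Now compare $(z^i,\lambda^i)$ with $(z^c,\lambda^c)$ in the *centralized* problem. The residuals are
$$R_1=\nabla\varphi(z^i)-J_\ell^\top\lambda^i,\qquad R_2=(J_\ell z^i-\zeta^i)-(\zeta-\zeta^i).$$
For both algorithms, the local optimality conditions make $R_1$ and $J_\ell z^i-\zeta^i$ vanish on $\mathcal N^\kappa[i]$. The matrices $J_\ell$ and $J_\ell^\top$ have norm at most $C$ with respect to $|\cdot|$, so (16) gives
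$$|R_1|+\nu^{-1}|J_\ell z^i-\zeta^i|\le C\nu_{\rm loc}^{-2}|\zeta^i|.$$

Apply (13) with $s=\nu$ and $(\theta_1,\theta_2)=(-\eta,-\eta')$. The weight at node $i$ and stage $0$ is one, so
$$\|u_t[i]-v_0^c[i]\|^2\le C\nu_{\rm loc}^{-4}\sum_je^{-2\eta\max\{d_{\mathcal G}(i,j),\kappa\}}X_j^2.$$
Sum over $i$, using $2\max\{r,\kappa\}\ge r+\kappa$ and Assumption 3:
$$\|u_t-v_0^c\|^2\le C\Pi\nu_{\rm loc}^{-4}e^{-\eta\kappa}\Big(\|x_t\|^2+\sum_\tau e^{-2\eta'\tau}\|w_{t+\tau}\|^2\Big).\tag{17}$$

*Temporal error.* If $t\ge T-k$, then $v_0^c=\hat u_t$. Otherwise, pad $(z^c,\lambda^c)$ with zeros to length $T-t$ and compare it with the optimal continuation.

The only nonzero block of $R_1$ is $\nabla f_{t+k}(y_k^c)-\nabla F(y_k^c)$, at stage $k-1$. The residual $R_2$ is zero before stage $k$, equals $-Ay_k^c-w_{t+k}$ at stage $k$, and equals $-w_{t+\tau}$ at each later stage $\tau$. By (13) with exponents $(0,-\eta)$,
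$$\|v_0^c-\hat u_t\|^2\le C\nu^{-2}\Big(e^{-2\eta k}\|y_k^c\|^2+\sum_{\tau\ge k}e^{-2\eta\tau}\|w_{t+\tau}\|^2\Big).$$
Bounding $e^{-\eta k}\|y_k^c\|^2$ by (14) with exponents $(0,-\eta/2)$ gives
$$\|v_0^c-\hat u_t\|^2\le C\nu^{-4}e^{-\eta k}\Big(\|x_t\|^2+\sum_\tau e^{-\eta\tau}\|w_{t+\tau}\|^2\Big).\tag{18}$$

The geometric weights in (17) and (18) sum to at most $C/\nu_{\rm loc}$ and $C/\nu$, respectively. Combining the two bounds and normalizing the weights proves (15). ∎

### B. Proof of Step 2 (ISS and Regret)

*Proof of Theorem 1.* Since $\nu_{\rm loc}\le\nu$, a large constant in (8) makes $\nu^{-4}\varepsilon_0$ as small a multiple of $\varepsilon_{k,\kappa}\le1$ as we need.

*ISS.* Let $\bar w=\max_s\|w_s\|$. By Lemma 2 with exponents $(0,\pm\eta)$, a change $\Delta$ in stage $s$ of the right-hand side changes stage $\tau$ of a centralized solution by at most $C\nu^{-1}e^{-\eta|\tau-s|}\|\Delta\|$.

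For $s\le t$, let $x_{t|s}$ be the state at time $t$ of the optimal continuation from $x_s$. Changing the right-hand side from zero, one stage at a time, gives
$$\|x_{t|0}\|\le C\nu^{-1}e^{-\eta t}\|x_0\|+C\nu^{-2}\bar w.$$
By the principle of optimality, for $s<t$ the state $x_{t|s}$ also lies on the optimal continuation from $x_{s+1}-Be_s$ at time $s+1$. Hence
$$\|x_{t|s+1}-x_{t|s}\|\le C\nu^{-1}e^{-\eta(t-s)}\|e_s\|.$$

We have $x_{t|t}=x_t$ and, by (15), $\|e_s\|\le\sqrt{\varepsilon_0}(\|x_s\|+\bar w)$. Telescoping gives
$$\|x_t\|\le Y_t+C\nu^{-1}\sqrt{\varepsilon_0}\sum_{s<t}e^{-\eta(t-s)}\|x_s\|,$$
where $Y_t=C\nu^{-1}e^{-\eta t/2}\|x_0\|+C\nu^{-2}\bar w$. Since $Y_s\le e^{\eta(t-s)/2}Y_t$ and $\nu^{-2}\sqrt{\varepsilon_0}$ is small, induction yields $\|x_t\|\le2Y_t$. This is (9).

*Regret.* Let $\mathcal C_t$ be the total cost of following $ALG$ before time $t$ and acting optimally afterwards. Then $\mathcal C_0=\mathrm{cost}(OPT)$ and $\mathcal C_T=\mathrm{cost}(ALG)$.

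There is a plan $\Delta\in\ker J_{T-t}$ with first input $e_t$ and $\|\Delta\|\le C\nu^{-1}\|e_t\|$. To construct it, take $y_1=Be_t$ and obtain the remaining stages from Definition 1, with right-hand side $(ABe_t,0,\dots,0)$.

Adding $\Delta$ to the optimal continuation from $x_t$ gives a feasible plan that starts with $u_t$. The gradient at the optimum is orthogonal to $\ker J_{T-t}$, so smoothness gives $\mathcal C_{t+1}-\mathcal C_t\le\frac L2\|\Delta\|^2$. Summing and applying (15),
$$\mathrm{cost}(ALG)-\mathrm{cost}(OPT)\le C\nu^{-2}\varepsilon_0\sum_t\big(\|x_t\|^2+\|w_t\|^2\big).$$
By (1) and strong convexity, the last sum is at most $C\,\mathrm{cost}(ALG)$. The regret is therefore at most $\frac12\varepsilon_{k,\kappa}\,\mathrm{cost}(ALG)$. Rearranging, with $\varepsilon_{k,\kappa}\le1$, proves the cost bound. ∎

*Proof of Corollary 1.* Polynomial growth gives $\Pi\le C\nu^{-D-1}$. For DTPC, a small enough constant in $k\le c\nu\kappa$ ensures both $(2L)^{9k}\le e^{\eta\kappa/2}$ and $\kappa\ge2k$. Lemma 1(b) then gives $\varepsilon_{k,\kappa}\le C\nu^{-D-10}e^{-\eta k}$. For fDTPC, Lemma 1(a) gives the same bound with $\min(k,\kappa)$ in place of $k$. Since $\varepsilon\le\nu\le1/2$, the stated conditions make these bounds at most $\varepsilon$. ∎

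### C. Proof of Step 3 (Instability)

We use a standard fact: a symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Indeed, it is a positive multiple of $I-Q$ for some entrywise nonnegative $Q$ with $\|Q\|<1$, and the Neumann series applies.

*Proof of Theorem 2(a).* The plant and DTPC commute with rotation of the ring. The spatially constant states therefore form an invariant subspace, with coordinates $(h,m,s,d)$. On this subspace the transfers $a_{i-1}-a_i$ cancel.

Let $b^\star$ be the injection chosen by agent $0$ at the constant state $(0,0,0,1)$, that is, at $p_i=1/2$, $q_i=-1/2$, $h_i=m_i=0$. The closed loop on the subspace is
$$\begin{pmatrix}*&*&*&\gamma+\sigma b^\star\\1/8&0&0&0\\0&2&0&0\\0&0&4&0\end{pmatrix}.\tag{19}$$
Its determinant has modulus $|\gamma+\sigma b^\star|$. It suffices to prove
$$-\sigma b^\star\ge1+2^{k/8}.\tag{20}$$

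*The local problem.* Agent $0$ keeps the nodes $-\kappa,\dots,\kappa$. The cells $-\kappa\le i<\kappa$ are intact. On the left, the states $m_{-\kappa},q_{-\kappa}$ evolve autonomously and affect nothing else, so they only add a constant to the cost. On the right, $p_\kappa$ equals $2^{\tau-1}$ at predicted time $\tau$ and drives $h_\kappa$, while $h_\kappa$ drives no retained state.

In an intact cell, a value $h$ contributes
$$h^2\big(1+\tfrac1{64}+\tfrac1{32}+\tfrac12\big)=h^2/\omega,\qquad\omega:=\tfrac{64}{99},$$
to the squared state norms over four steps, and then returns as $\gamma h$. The problem thus separates according to the time of the input modulo four. We need only the inputs at times $4j$, for $0\le j\le n:=\lceil k/4\rceil-1$. Taking $C_1\ge5$ ensures $n\ge1$.

Write $\mathbf a_j,\mathbf b_j$ for these inputs and $H_j$ for the vector of $h$-states at time $4j+1$. This part of the problem is
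$$\begin{aligned}\min\ &\frac12\sum_{j=0}^n\Big(\sum_{i=-\kappa}^\kappa\frac{H_{j,i}^2}{\omega_{j,i}}+\|\mathbf a_j\|^2+\|\mathbf b_j\|^2\Big)\\ \text{s.t. }\ &H_j=\gamma EH_{j-1}+Z\mathbf a_j+\sigma\mathbf b_j+\psi_j,\qquad H_{-1}=0.\end{aligned}$$
The data are as follows.

- $E$ sets coordinate $\kappa$ to zero and keeps the others.
- $(Z\mathbf a)_i=a_{i-1}-a_i$. The input $a_{-\kappa-1}$ is available in (5), so $ZZ^\top$ is tridiagonal with diagonal $2$ and off-diagonal $-1$.
- $\psi_{j,\kappa}=\gamma16^j/2$, $\psi_{0,i}=\gamma$ for $i<\kappa$, and all other entries of $\psi$ vanish.
- $\omega_{j,i}=\omega$ if $j<n$ and $i<\kappa$, because $4n\le k-1$. In all other cases $0<\omega_{j,i}\le1$, because $\varrho\ge1$.

*The dual equation.* With multipliers $\beta_j$ and $\beta_{n+1}=0$, stationarity reads
$$H_{j,i}=\omega_{j,i}(\beta_j-\gamma E\beta_{j+1})_i,\qquad\mathbf a_j=-Z^\top\beta_j,\qquad\mathbf b_j=-\sigma\beta_j.$$
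In particular, $b^\star=-\sigma\beta_{0,0}$. Substitution gives $M\beta=\psi$, where $M$ is a Gram matrix with $M\succeq\sigma^2I$.

The nonzero off-diagonal entries of $M$ are $-1$ between $(j,i)$ and $(j,i+1)$, and $-\gamma\omega$ between $(j,i)$ and $(j+1,i)$ for $i<\kappa$. Its diagonal entries are
$$2+\sigma^2+\omega_{j,i}+\gamma^2\omega\,\mathbf 1\{j\ge1,\ i<\kappa\}\le4.$$
For $j<n$ and $i<\kappa$, they are at most $\bar M:=2+\sigma^2+\omega(1+\gamma^2)$. Since $\psi\ge0$, the standard fact gives $\beta\ge0$.

*Propagation backward in time.* Rows $(n,\kappa)$ and $(n,\kappa-1)$ give
$$\beta_{n,\kappa}\ge\gamma16^n/8,\qquad\beta_{n,\kappa-1}\ge\beta_{n,\kappa}/4\ge16^n/64.$$
For $j<n$, row $(j,\kappa-1)$ gives $\beta_{j,\kappa-1}\ge(\gamma\omega/\bar M)\beta_{j+1,\kappa-1}$. Since $\gamma\omega\ge48/99$ and $\bar M\le3.4$, this factor exceeds $1/8$. Therefore
$$\beta_{j,\kappa-1}\ge2^{n-6}\qquad(0\le j\le n).\tag{21}$$

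*Propagation to the center.* Define $\theta>0$ by $2\cosh\theta=\bar M-2\gamma\omega\cos\frac\pi{n+1}$. Then
$$4\sinh^2\frac\theta2=(1+\omega)\sigma^2+2\gamma\omega\Big(1-\cos\frac\pi{n+1}\Big),$$
so $\sinh\theta\ge\sigma$ and $\theta\le2\sigma+\pi/(n+1)$. Consider
$$\xi_{j,i}=2^{n-6}\,\sin\frac{\pi(j+1)}{n+1}\cdot\frac{\sinh(\theta(i+1))}{\sinh(\theta\kappa)}.$$

On the rectangle $\mathcal R=\{0\le j<n,\ 0\le i\le\kappa-2\}$, the choice of $\theta$ gives $M\xi\le0\le M\beta$. The function $\xi$ vanishes for $j=-1$, for $j=n$, and for $i=-1$. By (21), $\xi\le\beta$ on the column $i=\kappa-1$. Thus $\xi\le\beta$ at every grid point outside $\mathcal R$ that is adjacent to it.

It follows that $M_{\mathcal R\mathcal R}(\beta-\xi)_{\mathcal R}\ge0$. This principal submatrix also has a nonnegative inverse, so $\beta_{0,0}\ge\xi_{0,0}$. When $\kappa=1$, the same conclusion follows directly from (21).

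Using $\sin\frac\pi{n+1}\ge\frac2{n+1}$ and $k/4\le n+1\le k$, we obtain
$$-\sigma b^\star=\sigma^2\beta_{0,0}\ge\frac{\sigma^3\,2^{k/4}}{32k}\exp\Big(-2\sigma\kappa-\frac{4\pi\kappa}k\Big).\tag{22}$$
Under (12), each of $\sigma\kappa$, $\kappa/k$ and $\log(1/\sigma)$ is at most $k/C_1$, and $k\ge C_1$. For a large absolute constant $C_1$, (22) therefore implies (20). ∎

Part (b) is a perturbation of this calculation and is proved in Appendix B.

### D. Proof of Step 4 (Required Radius)

The following lower bound uses the usual argument of hiding data just outside an agent's view; compare [8], [15].

**Lemma 4.** *Let $\sigma=20\nu\le1/4$. If a $(k,\kappa)$-local algorithm is within a factor $1+\varepsilon$ of $OPT$ throughout $\mathcal I(\nu)$, then*
$$\varepsilon\ge\tfrac\sigma2e^{-\sigma(2n+1)},\qquad n=\min(k,\kappa+1).$$

*Proof of Theorem 3.* Put $\sigma=20\nu$.

(a) The upper bounds follow from Corollary 1. Since $\sigma/2\ge\sqrt\varepsilon$ and $2n+1\le3n$, Lemma 4 gives
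$$\min(k,\kappa+1)\ge\frac{\log(1/\varepsilon)}{6\sigma}.\tag{23}$$
For small $\nu_0$, this implies $\kappa\ge1$ and proves the lower bound for all local algorithms, including fDTPC.

For DTPC, condition (12) must also fail. Otherwise, Theorem 2 provides an initial state whose cost under DTPC is unbounded as $T\to\infty$, while zero input has bounded cost. Hence
$$k<C_1\big(\sigma\kappa+\sqrt\kappa+\log(1/\sigma)\big)\le2C_1(\sigma\kappa+1/\sigma).$$
Together with (23), this gives $\sigma^2\kappa\ge\log(1/\varepsilon)/(12C_1)-1$. Since $\varepsilon\le\nu_0^2$, the claim follows for small $\nu_0$.

(b) Take (11) on a ring with $N\ge2\nu^{-2}+2$. Append to each node an independent scalar system $x^+=(1+\sigma)x+\sigma u$, with the same quadratic costs. The feedback $u=-2x$ certifies margin $\sigma/\sqrt5$ for this system, so the combined plant belongs to $\mathcal I(\nu)$. Each local problem splits into its ring part and its scalar parts.

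For a scalar part, write the optimal predicted cost from $y_1$ onward as $\frac12Qy_1^2$. Zero input shows that $Q\le Lke^{2\sigma k}$. The closed-loop multiplier is
$$\frac{1+\sigma}{1+\sigma^2Q}.$$
If $k\le1/(2L\sigma)$, then $Q<1/\sigma$ and the scalar part is unstable.

If $k>1/(2L\sigma)$, then (12) holds for every $\kappa\le c\nu^{-2}$, provided $c$ and $\nu_0$ are small. In that case the ring part is unstable by Theorem 2. ∎

## VII. CONCLUSION

Without local stabilizability, the horizon and radius of DTPC cannot be chosen independently. Under our assumptions, the worst-case safe horizon is proportional to $\nu\kappa$. This limit costs a factor $1/\nu$ in communication radius, and freeing the boundary states recovers that factor with the same information.

The lower bounds concern constructed worst-case plants, and Lemma 1(c),(d) identifies classes with no horizon limit. For stability alone, our bounds on the worst-case radius of DTPC differ by a factor $\log(1/\nu)$. We have not treated forecast errors, constraints, or graphs of exponential growth.

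## APPENDIX

### A. Supporting Results for Steps 1 and 2

*1) Proof of Lemma 1.*

(a) For $\lambda$ supported on the retained rows, $(J_\ell^i)^\top\lambda=J_\ell^\top\lambda$.

(b) With zero input, the solution of $J_\ell^iz=\zeta$ satisfies $\|z\|\le\sum_{\tau<\ell}L^\tau\|\zeta\|\le(2L)^k\|\zeta\|$.

(c) Use the stabilizing feedback, as after Definition 1. The resulting states stay in the range of $P$.

(d) Let $\lambda$ be a unit vector supported on the retained rows, and put $\delta=\|(J_\ell^i)^\top\lambda\|$. We may assume $\delta\le1$. Define $a=(A^\top\lambda_{\tau+1})_{\tau=0}^{\ell-1}$ with $\lambda_\ell=0$, so that $\|a\|\le1$.

The state components of $J_\ell^\top\lambda$ are $\lambda-a$. With $P$ acting on each stage, $\|\lambda-Pa\|\le\delta$, and hence $\|Pa\|\ge1-\delta$. Therefore
$$\nu^2\le\|J_\ell^\top\lambda\|^2=\delta^2+\|(I-P)a\|^2\le\delta^2+1-(1-\delta)^2\le3\delta.\qquad∎$$

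*2) Proof of Lemma 2.* Put $\Delta z=z-z'$ and $\Delta\lambda=\lambda-\lambda'$. Let $G$ be the average of $\nabla^2\varphi$ over the segment from $z'$ to $z$. Then $\mu I\preceq G\preceq LI$, the matrix $G$ commutes with $W$, and
$$G\Delta z-J^\top\Delta\lambda=R_1,\qquad J\Delta z=R_2.\tag{24}$$

Choose $z_0$ with $Jz_0=R_2$ and $\|z_0\|\le\|R_2\|/s$. Testing the first equation against $\Delta z-z_0\in\ker J$ gives $\mu\|\Delta z-z_0\|\le\|R_1\|+L\|z_0\|$. The first equation also gives $s\|\Delta\lambda\|\le L\|\Delta z\|+\|R_1\|$. So every solution of a system of the form (24) satisfies
$$\|\Delta z\|+s\|\Delta\lambda\|\le C_0\big(\|R_1\|+s^{-1}\|R_2\|\big),\tag{25}$$
where $C_0$ depends only on $\mu$ and $L$.

A nonzero entry of $J$ joins a constraint and a variable whose stages differ by $0$ or $1$, and whose distances from $i$ differ by $-1$, $0$ or $1$. Split $J$ into the six corresponding parts. Each part is a direct sum of submatrices of $J$, so its norm is at most $\|J\|\le3L$. Conjugation by $W$ multiplies each part by a scalar.

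Hence $E_1=WJ^\top W^{-1}-J^\top$ and $E_2=WJW^{-1}-J$ satisfy
$$\|E_1\|,\|E_2\|\le18L(e^{2cs}-1)\le\frac s{2C_0}$$
for small $c$. The pair $(W\Delta z,W\Delta\lambda)$ solves (24) with right-hand sides $WR_1+E_1W\Delta\lambda$ and $WR_2-E_2W\Delta z$. Apply (25) and absorb the terms containing $E_1,E_2$ into the left side. This gives (13) with $C=2C_0$. ∎

### B. Supporting Result for Step 3

*Proof of Theorem 2(b).* All constants in this proof are absolute. After the states are eliminated, agent $0$ minimizes $\|OPx+U_\vartheta v\|^2+\|v\|^2$, where $O$ and $U_\vartheta$ are the free and forced response matrices over $k$ steps. For $0\le\vartheta\le1$,
$$\|O\|,\|U_\vartheta\|\le C^k,\qquad\|U_\vartheta-U_0\|\le\vartheta C^k.$$

The minimizer is $v=-(I+U_\vartheta^\top U_\vartheta)^{-1}U_\vartheta^\top OPx$, and the inverse has norm at most one. By the resolvent identity, the map $Px\mapsto v$ differs from its value at $\vartheta=0$ by at most $\vartheta C^k$. Its norm is at most $C^k$.

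For a spatially constant state, $\|Px\|=\sqrt{2\kappa+1}\,\|x[0]\|$, and (12) gives $\kappa\le k^2$. The closed-loop matrix on constant states therefore has entries at most $C^k$ in modulus and differs from (19) by at most $\vartheta C^k$. After enlarging $C$, the two determinants also differ by at most $\vartheta C^k$.

For large $C_2$, this difference is less than $1/2$. By (20), the determinant of (19) has modulus at least $2^{k/8}\ge2$. The perturbed closed loop is therefore unstable. ∎

### C. Supporting Result for Step 4

*Proof of Lemma 4.* On a ring with $N=2\kappa+3$, take scalar states and inputs, stage costs $\frac12\|\cdot\|^2$, and
$$x_{t+1}[i]=x_t[i-1]+\sigma u_t[i]+w_t[i].$$
The feedback $u[i]=-x[i-1]$ certifies margin $\sigma/\sqrt2\ge\nu$.

Let $x_0=0$, let $T>n$, and let the only nonzero disturbance be $w_n[n]=\pm1$. The same feedback gives
$$\mathrm{cost}(OPT)\le\sum_{j\ge0}(1-\sigma)^{2j}\le1/\sigma.$$
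At time $0$, agent $0$ cannot see the sign of the disturbance, because $n=k$ or $n=\kappa+1$.

The offline problem separates along space-time diagonals. The variables $x_{\tau+1}[\tau]$ and $u_\tau[\tau]$, with node indices modulo $N$, form a scalar integrator. Its optimality conditions give
$$u_0^{OPT}[0]=\mp\sigma(M_T^{-1})_{0,n},$$
where $M_T$ is the $T\times T$ tridiagonal matrix with diagonal $(1+\sigma^2,2+\sigma^2,\dots,2+\sigma^2)$ and off-diagonal $-1$.

Define $\theta$ by $2\sinh(\theta/2)=\sigma$, so that $\theta\le\sigma$. Solving for the first column of the symmetric matrix $M_T^{-1}$ gives
$$\sigma(M_T^{-1})_{0,n}=\frac{\sigma\sinh(\theta(T-n))}{\sinh(\theta(T+1))-\sinh(\theta T)}\ \xrightarrow{\,T\to\infty\,}\ e^{-\theta(n+1/2)}.$$

The cost is half the squared norm on an affine set of trajectories. The regret is therefore at least $\frac12(u_0[0]-u_0^{OPT}[0])^2$. The algorithm's input $u_0[0]$ is the same for both signs, so for one of them the regret is at least $\frac12(u_0^{OPT}[0])^2$. Dividing by $\mathrm{cost}(OPT)\le1/\sigma$ and letting $T\to\infty$ proves the lemma. ∎
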